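\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\head}[1]{\medskip\emph{#1}:}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The APC Algorithm for Noisy Linear Systems:\\ An Exact Minimax Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
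\maketitle

\begin{abstract}
Accelerated projection-based consensus (APC) solves a linear system whose equations are spread over many agents. Under additive noise, its error consists of a noise term and a transient. We determine the smallest worst-case error that can be reached in $t$ rounds, for every $t$ and every noise level, in terms of a Jacobi elliptic function. APC reaches this error when its two parameters follow an explicit schedule and the server shrinks its average by a constant factor. No nonlinear or randomized protocol that queries the agents' projections does better, provided that there are enough agents and the dimension is large. If $\alpha$ is the convergence factor of APC, the worst-case error of the original algorithm exceeds the noise floor by $\Theta(t\alpha^t)$. The optimal excess is $\Theta(\alpha^{2t})$. We find its sharp constant, and attain it without knowing the noise level.
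\end{abstract}

\begin{IEEEkeywords}
Linear equations, distributed algorithms, additive noise, minimax error, elliptic functions.
\end{IEEEkeywords}

\section{Introduction}

Large systems of linear equations are often stored across several agents that communicate with one server. For this setting, \emph{Azizan-Ruhi}, \emph{Lahouti}, \emph{Avestimehr}, and \emph{Hassibi} introduced the APC algorithm \cite{APC}. On consistent systems it converges with the factor $\alpha=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of the averaged projection matrix. The dependence of $\kappa$ on the partition of the data is studied in \cite{Vel}. \emph{Zhang}, \emph{Xue}, \emph{Qi}, and \emph{Wang} added noise to the model. Their main result \cite[Theorem 3]{ZXQW} writes the error of APC as a term linear in the noise plus a remainder, which they estimate as $O(\alpha^t)$.

How small the error can be is well understood in two extreme cases. Without noise, the benchmark is the Chebyshev iteration \cite{GV}, and the optimality of Krylov methods goes back to Nemirovsky \cite{Nem}. Recent work treats randomized matrix-vector algorithms \cite{DEM} and exact finite-step bounds in convex minimization \cite{Drori}. With noise but with unlimited computation, Melkman and Micchelli showed that Tikhonov regularization is minimax optimal \cite{MM}; see also \cite{FL}. Between these cases, the theory of iterative regularization \cite{Vai,EHN} compares suitably stopped iterations with the unlimited-computation optimum, and bounds the order of the number of steps.

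To our knowledge, however, the exact optimal error with both noise and a limited number of rounds has not been determined, even for centralized Krylov methods. This paper determines it. We first compute the error of the original APC algorithm, which corrects the noise term and the remainder in \cite{ZXQW} (see Theorem 1). We then give a parameter schedule with an explicit error bound at every round (see Theorem 2). One form of the bound, in the notation of Section II, is
\begin{equation}\label{eq:intro}
\|\xb(t)-\bx^*\|^2\le(1-\epsilon_t)\frac{\|\bw\|_\Xi^2}{\mu}+\epsilon_t\|\bx^*\|^2,
\qquad \epsilon_t:=\frac{16\kappa}{\kappa-1}\,\alpha^{2t},
\end{equation}
valid whenever $\epsilon_t<1$. So the worst-case error approaches a positive noise floor with twice the exponent of the original APC algorithm and of the Chebyshev iteration. Finally, we prove that the schedule is exactly minimax among all protocols that query projections, and that the constant in $\epsilon_t$ is sharp (see Theorem 3).

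The polynomials behind the schedule are Akhiezer's polynomials for two intervals \cite[\S53]{Akh}. Ballew and Trogdon \cite{BT} used them to solve indefinite systems, whose spectrum occupies both intervals. Here the spectrum occupies one interval, and the other comes from the noise. We derive the properties that we need directly. The lower bound uses the two-subspace form of a projection \cite{Hal}, and the idea of hiding a Krylov structure by a random rotation \cite{Chewi,DEM}.

\emph{Notations}: The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\oplus$ the direct sum, and $\otimes$ the Kronecker product. For a matrix of full row rank, $\bA^\dag=\bA^H(\bA\bA^H)^{-1}$. The real polynomials of degree less than $t$ form the space $\mathcal P_t$. We write $U_t$ for the Chebyshev polynomial of the second kind, with $U_{-1}=0$. For a modulus $k\in(0,1)$, the Jacobi elliptic functions are $\sn,\cn,\dn$, the complete elliptic integral of the first kind is $K$, and $k'=\sqrt{1-k^2}$.

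\section{Model}

We wish to estimate $\bx^*\in\CC^s$ from
\begin{equation}
\by=\bA\bx^*+\bw,
\end{equation}
where $\bA$ has full column rank and $\bw$ is an arbitrary noise vector. Agent $\ell\in\{1,\dots,M\}$ holds a block $(\bA_\ell,\by_\ell)$ of the equations, and $\bA_\ell$ has full row rank. This is the block model of \cite{APC}; in \cite{ZXQW} each block is a single row. Put
\begin{equation}
\bXi=\bigoplus_{\ell=1}^M(\bA_\ell\bA_\ell^H)^{-1},\quad
\bX=\frac1M\bA^H\bXi\bA,\quad
\bb=\frac1M\bA^H\bXi\by,\quad
\|\bw\|_\Xi^2=\frac1M\bw^H\bXi\bw .
\end{equation}
The projection onto the solution set of agent $\ell$ is $\Pi_\ell(\bv)=\bP_\ell^\perp\bv+\bA_\ell^\dag\by_\ell$, where $\bP_\ell^\perp=\bI-\bA_\ell^\dag\bA_\ell$. Thus $\|\bw\|_\Xi^2$ is the mean squared distance from $\bx^*$ to the $M$ solution sets.

As in the tuning of APC, we assume that numbers $0<\mu<L\le1$ are known such that the spectrum of $\bX$ lies in $[\mu,L]$. We call such a system \emph{admissible}, and set $\kappa=L/\mu$ and $\alpha=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

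\head{Algorithm 1 (APC with a Schedule)} Choose $\nu\ge0$ and real numbers $\gamma_t$ and $\eta_t\ne0$, with $\gamma_0=1$. Start from $\xb(0)=\mathbf 0$ and $\bx_\ell(0)=\bA_\ell^\dag\by_\ell$. For $t=0,1,\dots$, compute
\begin{align}
\text{(every agent)}\qquad \bx_\ell(t+1)&=\bx_\ell(t)+\gamma_t\bP_\ell^\perp\big(\xb(t)-\bx_\ell(t)\big),\label{eq:agent}\\
\text{(the server)}\qquad \xb(t+1)&=\frac{\eta_t}{(1+\nu)M}\sum_{\ell=1}^M\bx_\ell(t+1)+(1-\eta_t)\xb(t).\label{eq:server}
\end{align}

\head{Remark 1} The \emph{original} APC algorithm has $\nu=0$, $\eta_0=1$, and $(\gamma_t,\eta_t)=(\gamma,\eta)$ for $t\ge1$, where \cite{APC,ZXQW}
\begin{equation}\label{eq:orig}
\eta\gamma=4/(\sqrt L+\sqrt\mu)^2,\qquad(\gamma-1)(\eta-1)=\alpha^2 .
\end{equation}
We count the initial averaging as a round, so our $\xb(t)$ is the $\xb(t-1)$ of \cite{ZXQW}. Using a schedule adds only scalar computations to each round.

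\section{Analysis}

We treat in turn the original algorithm, the optimal schedule, and the lower bound. All proofs are in the Appendix. The first step is to eliminate the agents' variables.

\head{Lemma 1} Let $\beta_0=0$ and
\begin{equation}\label{eq:hb}
h_t=\frac{\eta_t\gamma_t}{1+\nu}\quad(t\ge0),\qquad
\beta_t=\eta_t(\gamma_t-1)\frac{\eta_{t-1}-1}{\eta_{t-1}}\quad(t\ge1).
\end{equation}
Then $\xb(t)=q_t(\bX)\bb$ with $q_t\in\mathcal P_t$, and the polynomials $p_t(\lambda)=1-(\lambda+\nu)q_t(\lambda)$ satisfy
\begin{equation}\label{eq:rec}
p_{-1}=p_0=1,\qquad p_{t+1}=\big(1+\beta_t-h_t(\lambda+\nu)\big)p_t-\beta_tp_{t-1}.
\end{equation}
With $r_t(\lambda)=1-\lambda q_t(\lambda)$, the error is
\begin{equation}\label{eq:err}
\xb(t)-\bx^*=\frac1M\bX^{-1}\bA^H\bXi\bw-r_t(\bX)\bX^{-1}\bb .
\end{equation}

If $\|\bw\|_\Xi\le\delta$, the first term of (\ref{eq:err}) has norm at most $\rho:=\delta/\sqrt\mu$. We call $\rho$ the \emph{noise floor}.

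\head{Theorem 1} For the original APC algorithm and $t\ge1$, (\ref{eq:err}) holds with
\begin{equation}\label{eq:rapc}
r_t(\lambda)=(1-\lambda)\alpha^{t-1}\big(U_{t-1}(\xi)-\alpha U_{t-2}(\xi)\big),\qquad \xi=\frac{L+\mu-2\lambda}{L-\mu}.
\end{equation}
Suppose that the system is admissible, $\mu$ is an eigenvalue of $\bX$, and $R>\rho$. Then
\begin{equation}\label{eq:apcwc}
(R-\rho)(1-\mu)(1-\alpha)\,t\alpha^{t-1}
\le\max_{\|\bx^*\|\le R,\ \|\bw\|_\Xi\le\delta}\|\xb(t)-\bx^*\|-\rho
\le2(R+\rho)\,t\alpha^{t-1}.
\end{equation}

\head{Remark 2} The limit $\bX^{-1}\bb$ is the weighted least-squares solution, as is familiar for projection methods \cite{CZ}. In \cite[Theorem 3]{ZXQW} the noise term carries an extra factor $1/(1+\eta)$, because the state equation there omits the noise from the server's row. The factor cannot be present: for $\bw=\bA\bv$ the system is consistent with solution $\bx^*+\bv$, so the limiting error is $\bv$. Also, by (\ref{eq:rapc}), the remainder is in general of order $t\alpha^t$ rather than $\alpha^t$. For the Chebyshev iteration, $r_t(\mu)=\max_{[\mu,L]}|r_t|=2/(\alpha^t+\alpha^{-t})$, and the proof of (\ref{eq:apcwc}) gives the worst-case error $\rho+\Theta(\alpha^t)$.

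\medskip
To do better, the two terms of (\ref{eq:err}) must be estimated together.

\head{Lemma 2} For $\nu>0$ and a real polynomial $q$, let $r=1-\lambda q$ and $p=1-(\lambda+\nu)q$. Then
\begin{equation}\label{eq:F}
F_\nu(q):=\max_{\lambda\in[\mu,L]}\big(r^2+\nu\lambda q^2\big)=\max_{\lambda\in[\mu,L]}\frac{\nu+\lambda p^2}{\nu+\lambda},
\end{equation}
and every admissible system satisfies $\|q(\bX)\bb-\bx^*\|^2\le F_\nu(q)\big(\|\bx^*\|^2+\|\bw\|_\Xi^2/\nu\big)$.

\medskip
We now describe the minimizer of $F_\nu$ on $\mathcal P_t$.

\head{Definition 1 (The Elliptic Schedule)} Given $\nu>0$, define $k\in(0,1)$, $\tau\in(0,2K)$, and $T$ by
\begin{equation}\label{eq:ktau}
k^2=\frac{\mu(L+\nu)}{L(\mu+\nu)},\qquad \sn^2\frac\tau2=\frac{\mu+\nu}{L+\nu},\qquad T=\lceil K/\tau\rceil .
\end{equation}
Let
\begin{equation}
g=\frac2{L+\mu+\nu},\qquad z_t=\sqrt{\frac\mu{\mu+\nu}}\,\sn(t\tau),\qquad u_t=g(1-z_tz_{t+1})>0 .
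\end{equation}
Set $h_0=g$, $\beta_0=0$, $\eta_0=(1+\nu)g$, $\gamma_0=1$, and for $1\le t<T$,
\begin{equation}\label{eq:sched}
h_t=\frac{2u_t}{1-z_t^2},\qquad \beta_t=\frac{u_t}{u_{t-1}},\qquad
\eta_t=(1+\nu)h_t-\frac{\beta_t\eta_{t-1}}{\eta_{t-1}-1},\qquad \gamma_t=\frac{(1+\nu)h_t}{\eta_t}.
\end{equation}
In the last round the server shortens its step, using $\omega\eta_{T-1}$ in place of $\eta_{T-1}$, where
\begin{equation}\label{eq:omega}
\omega=\frac{\cn((T-1)\tau)}{\cn((T-1)\tau)-\cn(T\tau)} .
\end{equation}
The algorithm then stops, and we put $\xb(t)=\xb(T)$ for $t>T$. Finally, let
\begin{equation}\label{eq:E}
E_t(\nu)=1-\frac\mu{\mu+\nu}\sn^2\big(\min\{t\tau,K\}\big).
\end{equation}

Since $0\le(T-1)\tau<K\le T\tau<3K$, we have $0<\omega\le1$. The next lemma is the counterpart, under noise, of the equioscillation of Chebyshev polynomials.

\head{Lemma 3} Let $p_0,\dots,p_T$ be generated by (\ref{eq:rec}) with the $h_t,\beta_t$ of Definition 1.
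\begin{itemize}
\item[(a)] For $0\le t\le T$, $p_t(L)=(-1)^t\dn(t\tau)$.
\item[(b)] For $0\le t<T$, $\lambda p_t^2\le\lambda-z_t^2(\lambda+\nu)$ on $[\mu,L]$. Equality holds at $t+1$ points at which $p_t$ is nonzero and alternates in sign.
\item[(c)] The polynomial $\hat p=(1-\omega)p_{T-1}+\omega p_T$ satisfies $\lambda\hat p^2\le\nu(\lambda-\mu)/(\mu+\nu)$ on $[\mu,L]$.
\end{itemize}

\head{Lemma 4} The elliptic schedule is well defined: $\eta_t>1$ for $0\le t<T$. For every $t\ge1$, we have $\min_{q\in\mathcal P_t}F_\nu(q)=E_t(\nu)$, and the schedule produces $\xb(t)=q(\bX)\bb$ with $q$ a minimizer.

\medskip
Combining Lemmas 2 and 4 gives the error bound.

\head{Theorem 2} Run Algorithm 1 with the elliptic schedule on an admissible system, with any number of agents and any block sizes.
\begin{itemize}
\item[(a)] For all $\nu>0$, $t\ge1$, $\bx^*$, and $\bw$,
\begin{equation}\label{eq:main}
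\|\xb(t)-\bx^*\|^2\le E_t(\nu)\Big(\|\bx^*\|^2+\frac{\|\bw\|_\Xi^2}\nu\Big).
\end{equation}
\item[(b)] Fix $t$ with $\epsilon_t<1$ and choose $\nu=\mu\epsilon_t/(1-\epsilon_t)$. Then $T\le t$, and (\ref{eq:intro}) holds for all $\bx^*$ and $\bw$. Moreover, the remainder in (\ref{eq:err}) has norm at most $\sqrt{\epsilon_t}\,\|\bX^{-1}\bb\|=O(\alpha^t)$.
\end{itemize}

The choice in (b) depends only on $\mu$, $L$, and $t$. For random noise of any distribution, taking expectations in (\ref{eq:intro}) or (\ref{eq:main}) bounds the mean square error.

Lemma 4 compares the schedule only with fixed polynomials in $\bX$. A server could also adapt to the data, send different vectors to different agents, and examine each reply separately. We show next that none of this helps in the worst case.

\head{Definition 2} A \emph{$t$-round protocol} is a measurable, possibly randomized, rule of the following kind, given for every dimension $s$. In each round, the server uses the replies of earlier rounds to choose at most $Q$ pairs $(\ell,\bv)$, and receives $\Pi_\ell(\bv)$ for each pair. Here $Q$ may depend on $s$, subject to $Q=o(s)$. After round $t$ the server outputs any vector $\hat\bx$ computed from the replies. For fixed $M,\mu,L$, the \emph{minimax error} $\mathcal E_t(R,\delta)$ is given by
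\begin{equation}
\mathcal E_t(R,\delta)^2=\inf\ \sup\ \mathbb E\|\hat\bx-\bx^*\|^2 .
\end{equation}
The infimum is over $t$-round protocols. The supremum is over admissible systems of all sizes with $M$ agents, $\|\bx^*\|\le R$, and $\|\bw\|_\Xi\le\delta$.

\medskip
Algorithm 1 is a protocol with $Q=M$; see (\ref{eq:proj}). The lower bound has two steps. We construct a system that is hard for Krylov methods, and then distribute it so that it is hard for every protocol.

\head{Lemma 5} Fix $t\ge1$, and consider either of the following constraints with its number $D\ge0$:
\begin{itemize}
\item[(i)] $\|\bx_0\|^2+\|\bw_0\|^2/\nu\le1$, with $D^2=E_t(\nu)$;
\item[(ii)] $\|\bx_0\|\le R$ and $\|\bw_0\|\le\delta$, with $D^2=\inf_{\nu>0}E_t(\nu)(R^2+\delta^2/\nu)$.
\end{itemize}
There are $n\le2t+1$, an $n\times n$ diagonal matrix $\bJ$ with diagonal entries in $[\mu,L]$, and $\bx_0,\bw_0\in\mathbb R^n$ satisfying the constraint, such that $\dist(\bx_0,\bJ^{1/2}\mathcal Y_t)\ge D$. Here $\by_0=\bJ^{1/2}\bx_0+\bw_0$ and $\mathcal Y_i=\mathrm{span}\{\bJ^j\by_0:0\le j<i\}$.

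\head{Lemma 6} Let $M\ge2+1/(L-\mu)$, take the data of Lemma 5, and put $s_0=Mn$. For every $t$-round protocol and every multiple $s$ of $s_0$, there is an admissible system in dimension $s$ with $\bXi=\bI$, $\|\bx^*\|=\|\bx_0\|$, and $\|\bw\|_\Xi=\|\bw_0\|$, on which
\begin{equation}\label{eq:lb}
\mathbb E\|\hat\bx-\bx^*\|^2\ge\Big(1-\frac{s_0^2(tQ+1)}s\Big)D^2 .
\end{equation}

We can now state the main result.

\head{Theorem 3} Let $M\ge2+1/(L-\mu)$ and $t\ge1$.
\begin{itemize}
\item[(a)] For every $\nu>0$, no $t$-round protocol satisfies (\ref{eq:main}) on all admissible systems with a constant smaller than $E_t(\nu)$, even in expectation.
\item[(b)] For all $R>0$ and $\delta\ge0$,
\begin{equation}\label{eq:minimax}
\mathcal E_t(R,\delta)^2=\inf_{\nu>0}E_t(\nu)\Big(R^2+\frac{\delta^2}\nu\Big).
\end{equation}
\item[(c)] If $0<\rho=\delta/\sqrt\mu<R$, then, as $t\to\infty$,
\begin{equation}\label{eq:asym}
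\mathcal E_t(R,\delta)^2=\rho^2+(1-o(1))\frac{16\kappa}{\kappa-1}(R^2-\rho^2)\,\alpha^{2t}.
\end{equation}
\end{itemize}

By (a), a single run of Algorithm 1 is optimal for the criterion (\ref{eq:main}) at all rounds simultaneously. The limiting constant $\nu/(\mu+\nu)$ is that of exact Tikhonov regularization ($p=0$ in (\ref{eq:F})), and it is reached after the finite number $T$ of rounds. By (c) and Theorem 1, as $\varepsilon\to0$, guaranteeing an error of $\rho+\varepsilon$ takes asymptotically half as many rounds as the original APC algorithm needs.

\head{Remark 3} The systems of Lemma 6 have $\bA_\ell\bA_\ell^H=\bI$. The local gradient $\bA_\ell^H(\bA_\ell\bv-\by_\ell)$ then equals $\bv-\Pi_\ell(\bv)$, and a local proximal step is an affine combination of $\bv$ and $\Pi_\ell(\bv)$. So the lower bound also covers distributed gradient and conjugate gradient methods, and consensus ADMM.

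\head{Remark 4} If every agent has a single row, two generic queries reveal its equation, so a lower bound needs a restriction on the server. Suppose that, as in APC, the server uses only the averaged reply $\frac1M\sum_\ell\Pi_\ell(\bv)$ to each query. Then (\ref{eq:lb}) also holds for single-row systems with $M=s$, after $\mu,L,\nu,\delta^2$ are multiplied by a common factor. Such a factor is needed because $\mathrm{tr}\,\bX=1$ in this case. It changes none of $\kappa$, $\rho$, $E_t(\nu)$, and $D$.

\section{Numerical Results}

The numbers in this section are evaluations of the formulas above, not simulations.

First let $(\mu,L,\nu)=(0.1,0.4,0.1)$. Then $z_1=2/3$, $z_2=24/41$, $\cn\tau=1/3$, and $\cn2\tau=-23/41$, so $T=2$ and $\omega=41/110$. The optimal constants are $E_1=5/9$ and $E_2=1/2$, and $\hat p(\lambda)=(10\lambda-1)(20\lambda-9)/22$. Two rounds already give the best guarantee (\ref{eq:main}) that any number of rounds can give.

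Next let $\mu=0.1$, $L=0.9$, $R=1$, and $\rho=0.1$, so that $\alpha=1/2$ and $\epsilon_t=18\cdot4^{-t}$. Table~\ref{tab} bounds the amount by which the worst-case error exceeds $\rho$. The first two rows use the lower bound $(R-\rho)r_t(\mu)$ from the proof of Theorem 1. The last row uses Theorem 2(b).

\begin{table}[h]
\centering
\caption{Worst-case error minus the noise floor after $t$ rounds}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $t=8$ & $t=12$ & $t=16$\\
\hline
Original APC (at least) & $2.8\times10^{-2}$ & $2.5\times10^{-3}$ & $2.1\times10^{-4}$\\
Chebyshev iteration (at least) & $7.0\times10^{-3}$ & $4.3\times10^{-4}$ & $2.7\times10^{-5}$\\
Elliptic schedule (at most) & $1.4\times10^{-3}$ & $5.4\times10^{-6}$ & $2.1\times10^{-8}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have found the exact minimax error for noisy distributed linear systems after any number of rounds, together with a schedule under which APC attains it. The worst-case excess over the noise floor falls from order $t\alpha^t$ to the optimal order $\alpha^{2t}$. The optimality is with respect to noise of bounded energy. The best mean square error for a prescribed distribution, such as white noise, is a different problem that we have not addressed.

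\section*{Appendix: Proofs of Main Results}

\emph{Proof of Lemma 1}: Since $\bA_\ell\bP_\ell^\perp=\mathbf 0$, we have $\bA_\ell\bx_\ell(t)=\by_\ell$ for all $t$. So (\ref{eq:agent}) reads
\begin{equation}\label{eq:proj}
\bx_\ell(t+1)=(1-\gamma_t)\bx_\ell(t)+\gamma_t\Pi_\ell(\xb(t)).
\end{equation}
Let $\mathbf m(t)=\frac1{(1+\nu)M}\sum_\ell\bx_\ell(t)$ and $\mathbf d(t)=\xb(t+1)-\xb(t)$. The average of the $\Pi_\ell(\bv)$ is $(\bI-\bX)\bv+\bb$. Hence (\ref{eq:server}) and (\ref{eq:proj}) give
\[
\mathbf d(t)=\eta_t\big(\mathbf m(t+1)-\xb(t)\big)
=\eta_t(1-\gamma_t)\big(\mathbf m(t)-\xb(t)\big)+h_t\big(\bb-(\bX+\nu\bI)\xb(t)\big).
\]
The first term on the right vanishes for $t=0$. For $t\ge1$ it equals $\beta_t\mathbf d(t-1)$, because $\mathbf m(t)-\xb(t)=(1/\eta_{t-1}-1)\mathbf d(t-1)$. Thus $q_{t+1}=q_t+h_tp_t+\beta_t(q_t-q_{t-1})$ with $q_{-1}=q_0=0$, which is (\ref{eq:rec}). Finally, $\xb(t)=(\bI-r_t(\bX))\bX^{-1}\bb$ and $\bX^{-1}\bb=\bx^*+\frac1M\bX^{-1}\bA^H\bXi\bw$, which gives (\ref{eq:err}). \done

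\head{Proof of Theorem 1} By (\ref{eq:orig}) and (\ref{eq:hb}), $h_0=1$, $h_t=\eta\gamma$ for $t\ge1$, $\beta_1=0$, and $\beta_t=\alpha^2$ for $t\ge2$. Also $r_t=p_t$ and $1+\alpha^2-\eta\gamma\lambda=2\alpha\xi$. Therefore $r_1=1-\lambda$, $r_2=\alpha(2\xi-\alpha)r_1$, and $r_{t+1}=2\alpha\xi r_t-\alpha^2r_{t-1}$ for $t\ge2$. The recurrence $U_t=2\xi U_{t-1}-U_{t-2}$ now gives (\ref{eq:rapc}).

On $[-1,1]$ we have $|U_t|\le U_t(1)=t+1$. So $|r_t|\le2t\alpha^{t-1}$ on $[\mu,L]$, and the upper bound follows from (\ref{eq:err}) and $\|\bX^{-1}\bb\|\le R+\rho$. For the lower bound, take a unit vector $\bv$ with $\bX\bv=\mu\bv$, and let $\bx^*=-R\bv$ and $\bw=\rho\bA\bv$. Then $\|\bw\|_\Xi=\delta$, and the error is $\big(\rho+(R-\rho)r_t(\mu)\big)\bv$, where $r_t(\mu)=(1-\mu)\alpha^{t-1}\big((1-\alpha)t+\alpha\big)$. \done

\head{Proof of Lemma 2} Expanding both sides shows that $(\lambda+\nu)(r^2+\nu\lambda q^2)=\nu+\lambda p^2$. Put $\mathbf B=(\bXi/M)^{1/2}\bA$ and $\bw'=(\bXi/M)^{1/2}\bw$, so that $\mathbf B^H\mathbf B=\bX$ and $\|\bw'\|=\|\bw\|_\Xi$. Then
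\[
q(\bX)\bb-\bx^*=\mathbf G\begin{bmatrix}\bx^*\\ \bw'/\sqrt\nu\end{bmatrix},\qquad
\mathbf G=\begin{bmatrix}-r(\bX)&\sqrt\nu\,q(\bX)\mathbf B^H\end{bmatrix}.
\]
The matrix $\mathbf G\mathbf G^H=r(\bX)^2+\nu\bX q(\bX)^2$ has norm at most $F_\nu(q)$. \done

\head{Proof of Lemma 3} We use the following classical identities \cite[Ch.~XXII]{WW}:
\begin{gather}
1-\cn2v=\frac{2\sn^2v\dn^2v}{1-k^2\sn^4v},\qquad 1-\dn2v=\frac{2k^2\sn^2v\cn^2v}{1-k^2\sn^4v},\label{eq:dup}\\
\sn(v+\tau)+\sn(v-\tau)=\frac{2\sn v\cn\tau\dn\tau}{1-k^2\sn^2v\sn^2\tau},\qquad
\sn(v+\tau)\sn(v-\tau)=\frac{\sn^2v-\sn^2\tau}{1-k^2\sn^2v\sn^2\tau},\label{eq:add}\\
\begin{aligned}
\cn v\cn(v+\tau)&=\cn\tau-\sn v\sn(v+\tau)\dn\tau,\\
\dn v\dn(v+\tau)&=\dn\tau-k^2\sn v\sn(v+\tau)\cn\tau .
\end{aligned}\label{eq:mix}
\end{gather}

\emph{Step 1: Relations among the $z_t$.} By (\ref{eq:ktau}), $k^2\sn^2(\tau/2)=\mu/L$. Taking $v=\tau/2$ in (\ref{eq:dup}) gives
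\begin{equation}\label{eq:cd}
\cn\tau=1-g(\mu+\nu)=gL-1,\qquad\dn\tau=1-g\mu=g(L+\nu)-1,
\end{equation}
and hence $\sn^2\tau=g^2L(\mu+\nu)$. Let $a=g^2\mu L$ and $a'=g^2(\mu+\nu)(L+\nu)=a+2g\nu$. Then $2\cn\tau\dn\tau=2-a-a'$, and (\ref{eq:add}) becomes
\begin{equation}\label{eq:vieta}
z_{t+1}+z_{t-1}=\frac{(2-a-a')z_t}{1-a'z_t^2},\qquad z_{t+1}z_{t-1}=\frac{z_t^2-a}{1-a'z_t^2}.
\end{equation}
Thus $z_{t+1}$ is a root of $(1-a'z_t^2)Z^2-(2-a-a')z_tZ+z_t^2-a$. With $\chi_t=z_tz_{t+1}$, this says
\begin{equation}\label{eq:biq}
(z_t-z_{t+1})^2=(1-\chi_t)(a-a'\chi_t)=\mu Lu_t^2-2\nu u_t\chi_t .
\end{equation}
Let $c_t=1-z_t^2$ and $S_t=1/u_t+1/u_{t-1}$ for $t\ge1$. Substituting (\ref{eq:vieta}), we also get
\begin{equation}\label{eq:S}
gS_t=\frac{2-z_t(z_{t+1}+z_{t-1})}{1-z_t(z_{t+1}+z_{t-1})+z_t^2z_{t+1}z_{t-1}}=\frac{2c_t-2g\nu z_t^2}{c_t^2}.
\end{equation}

\emph{Step 2: Two polynomial identities.} Write $\sigma=\lambda+\nu$, and define
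\[
N_t=\lambda-z_t^2\sigma,\qquad C_t=\lambda-\chi_t\sigma-u_t\lambda\sigma=\lambda(1-g\sigma)-\chi_t\sigma(1-g\lambda).
\]
We claim that
\begin{align}
N_tN_{t+1}-C_t^2&=u_t^2\lambda\sigma(\lambda-\mu)(L-\lambda)&&(t\ge0),\label{eq:I}\\
C_t+\beta_tC_{t-1}&=(1+\beta_t-h_t\sigma)N_t&&(1\le t<T).\label{eq:II}
\end{align}
Since $N_tN_{t+1}-(\lambda-\chi_t\sigma)^2=-(z_t-z_{t+1})^2\lambda\sigma$, the left side of (\ref{eq:I}) divided by $\lambda\sigma$ is
\[
-(z_t-z_{t+1})^2+2u_t(\lambda-\chi_t\sigma)-u_t^2\lambda\sigma
=u_t^2\big(-\mu L+2\lambda/g-\lambda\sigma\big)=u_t^2(\lambda-\mu)(L-\lambda),
\]
where we used (\ref{eq:biq}). For (\ref{eq:II}), note that $N_t=c_t\sigma-\nu$ and $C_t/u_t=\sigma(1/g+\nu-\sigma)-\nu/u_t$. After division by $u_t$, (\ref{eq:II}) reads
\[
2\sigma(1/g+\nu-\sigma)-\nu S_t=(S_t-2\sigma/c_t)(c_t\sigma-\nu).
\]
The coefficients of $\sigma^0$ and $\sigma^2$ agree. Those of $\sigma$ agree if $2/g+2\nu=c_tS_t+2\nu/c_t$, and this is (\ref{eq:S}).

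By (\ref{eq:mix}) and (\ref{eq:cd}), the values at the endpoints are
\begin{equation}\label{eq:ends}
\begin{aligned}
N_t(\mu)&=\mu\cn^2(t\tau),& C_t(\mu)&=\mu\cn(t\tau)\cn((t+1)\tau),\\
N_t(L)&=L\dn^2(t\tau),\qquad& C_t(L)&=-L\dn(t\tau)\dn((t+1)\tau).
\end{aligned}
\end{equation}
For $t<T$ we have $t\tau<K$, so the affine function $N_t$ is positive on $[\mu,L]$.

\emph{Step 3: A complex solution of the recurrence.} On $[\mu,L]$ put $Y=\sqrt{\lambda\sigma(\lambda-\mu)(L-\lambda)}$ and
\[
\psi_0=\sqrt\lambda,\qquad\psi_{t+1}=\psi_t\,\frac{C_t+\mathrm iu_tY}{N_t}\quad(0\le t<T).
\]
By (\ref{eq:I}) and induction, $|\psi_t|^2=N_t$ for $t\le T$, and $\psi_{t+1}\overline{\psi_t}=C_t+\mathrm iu_tY$ for $t<T$. Since $u_t=\beta_tu_{t-1}$, (\ref{eq:II}) gives
\[
(\psi_{t+1}+\beta_t\psi_{t-1})\overline{\psi_t}=(1+\beta_t-h_t\sigma)|\psi_t|^2\qquad(1\le t<T).
\]
Dividing by $\overline{\psi_t}\neq0$ shows that $\psi_t$ obeys the recurrence in (\ref{eq:rec}) for these $t$. Moreover, $\psi_0=\sqrt\lambda\,p_0$ and $\mathrm{Re}\,\psi_1=\sqrt\lambda(1-g\sigma)=\sqrt\lambda\,p_1$. Hence
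\begin{equation}\label{eq:re}
\sqrt\lambda\,p_t=\mathrm{Re}\,\psi_t\qquad(0\le t\le T).
\end{equation}

\emph{Step 4: The three assertions.} At $\lambda=L$ we have $Y=0$, and (\ref{eq:ends}) gives $\psi_{t+1}/\psi_t=-\dn((t+1)\tau)/\dn(t\tau)$. This proves (a).

The inequality in (b) follows from (\ref{eq:re}) and $|\psi_t|^2=N_t$. Let $j<t<T$. As $\lambda$ runs from $\mu$ to $L$, the point $C_j+\mathrm iu_jY$ stays in the closed upper half-plane, and it avoids $0$ by (\ref{eq:I}). By (\ref{eq:ends}) it starts on the positive real axis and ends on the negative real axis. So a continuous argument of $\psi_t$ goes from $0$ to $t\pi$. The first points at which it equals $0,\pi,\dots,t\pi$ are the points required in (b).

For (c), (\ref{eq:re}) gives, on $[\mu,L]$,
\[
\lambda\hat p^2\le|(1-\omega)\psi_{T-1}+\omega\psi_T|^2=(1-\omega)^2N_{T-1}+2\omega(1-\omega)C_{T-1}+\omega^2N_T=:\Gamma(\lambda).
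\]
The polynomial $\Gamma$ is concave on $\mathbb R$, because $u_{T-1}>0$ and $0<\omega\le1$. Every $N_t$ and $C_t$ equals $-\nu$ at $\lambda=-\nu$, so $\Gamma(-\nu)=-\nu$. By (\ref{eq:omega}) and (\ref{eq:ends}), $\Gamma(\mu)=0$. For $\lambda\ge\mu$, concavity puts $\Gamma$ below the line through these two points, which is $\nu(\lambda-\mu)/(\mu+\nu)$. \done

\head{Proof of Lemma 4} For $\lambda\ge L$ and $t<T$, define
\[
\zeta_0(\lambda)=g(\lambda+\nu)-1,\qquad\zeta_t(\lambda)=h_t(\lambda+\nu)-1-\beta_t-\beta_t/\zeta_{t-1}(\lambda).
\]
By (\ref{eq:rec}) and Lemma 3(a), $\zeta_t(L)=-p_{t+1}(L)/p_t(L)>0$. Since $h_t>0$, $\beta_t\geq 0$, and $L\le1$, induction gives $\zeta_t(1)\ge\zeta_t(L)>0$. The recursion for $\zeta_t(1)$ is the recursion for $\eta_t-1$ in Definition 1, so $\eta_t>1$.

The parameters (\ref{eq:sched}) satisfy (\ref{eq:hb}), and the shortened step multiplies $\xb(T)-\xb(T-1)$ by $\omega$. By Lemma 1, the algorithm therefore has the polynomial $p_t$ for $t<T$, and $\hat p$ for $t\ge T$. By (\ref{eq:F}) and Lemma 3, its value of $F_\nu$ is at most $1-z_t^2=E_t(\nu)$ in the first case, and at most $\nu/(\mu+\nu)=E_t(\nu)$ in the second.

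It remains to prove minimality. Taking $\lambda=\mu$ in (\ref{eq:F}) shows that $F_\nu(q)\ge\nu/(\mu+\nu)$ for every $q$, which settles $t\ge T$. Let $t<T$, and suppose that $q\in\mathcal P_t$ has $F_\nu(q)<1-z_t^2$. Then $p=1-(\lambda+\nu)q$ satisfies $\lambda p^2<\lambda-z_t^2(\lambda+\nu)$ on $[\mu,L]$. So $|p|<|p_t|$ at the $t+1$ points of Lemma 3(b), and $p_t-p=(\lambda+\nu)(q-q_t)$ strictly alternates in sign there. This is impossible, since $q-q_t$ has degree less than $t$. \done

\head{Proof of Theorem 2} Part (a) follows from Lemmas 2 and 4. For (b), we estimate $\tau$ and $K$. For $0\le v<K$,
\begin{equation}\label{eq:int}
\frac1k\artanh(k\sn v)\le v=\int_0^{\sn v}\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}}\le\artanh(\sn v),
\end{equation}
because the integrand lies between $1/(1-k^2x^2)$ and $1/(1-x^2)$. Taking $v=\tau/2$ gives
\[
k\tau\ge2\artanh\sqrt{\mu/L}=\log(1/\alpha).
\]
Next, with $a_j=4^{-j}\binom{2j}j$, we have the expansion \cite[\S19.12]{DLMF}
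\[
K=\sum_{j\ge0}a_j^2k'^{2j}\big(\log(1/k')+d_j\big),\qquad\text{where }0<d_j\le d_0=\log4 .
\]
Since $a_j^2\le a_j$ and $\sum_ja_jk'^{2j}=1/k$, it follows that
\begin{equation}\label{eq:K}
\log(4/k')\le K\le k^{-1}\log(4/k').
\end{equation}
Hence $K/\tau\le\log(4/k')/\log(1/\alpha)$. By (\ref{eq:ktau}),
\begin{equation}\label{eq:kp}
k'^2=\Big(1-\frac1\kappa\Big)\frac\nu{\mu+\nu}.
\end{equation}
The chosen $\nu$ has $\nu/(\mu+\nu)=\epsilon_t$, so $k'=4\alpha^t$ and $K/\tau\le t$. Thus $T\le t$ and $E_t(\nu)=\epsilon_t$, and (\ref{eq:main}) becomes (\ref{eq:intro}). The bound on the remainder follows from $r^2\le F_\nu(q)=\epsilon_t$ on $[\mu,L]$. \done

\head{Proof of Lemma 5} We use the minimax theorem \cite{Sion} in the following form. If $f$ is continuous, concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then $\max\inf f=\inf\max f$.

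For $q\in\mathcal P_t$ and a probability measure $\Lambda$ on $[\mu,L]$, let $n_1,n_2\ge0$ be given by
\[
n_1^2=\int(1-\lambda q)^2\,d\Lambda,\qquad n_2^2=\int\lambda q^2\,d\Lambda .
\]
Put $\Phi(q,\Lambda)=(n_1^2+\nu n_2^2)^{1/2}$ in case (i), and $\Phi(q,\Lambda)=Rn_1+\delta n_2$ in case (ii). These quantities depend on $\Lambda$ only through its first $2t$ moments, which range over a compact convex subset of $\mathbb R^{2t}$. The function $\Phi$ is continuous, concave in the moments, and convex in $q$.

We have $\max_\Lambda\Phi(q,\Lambda)\ge D$ for every $q$. In case (i) this is Lemma 4. In case (ii), $\Phi^2=\inf_{\nu>0}(R^2+\delta^2/\nu)(n_1^2+\nu n_2^2)$, and the product is affine in the moments and convex in $\nu$. The minimax theorem and Lemma 4 give
\[
\max_\Lambda\Phi^2=\inf_{\nu>0}(R^2+\delta^2/\nu)F_\nu(q)\ge D^2 .
\]

Applying the minimax theorem to $\Phi$, we obtain one measure $\Lambda$ with $\Phi(q,\Lambda)\ge D$ for all $q\in\mathcal P_t$. By Carath\'eodory's theorem we may assume that it has $n\le2t+1$ atoms $\lambda_i$. Let $\bJ=\mathrm{diag}(\lambda_i)$, and let $\bv$ be the unit vector with entries $\Lambda(\{\lambda_i\})^{1/2}$. Then $n_1=\|(\bI-\bJ q(\bJ))\bv\|$ and $n_2=\|\bJ^{1/2}q(\bJ)\bv\|$. By the Cauchy--Schwarz inequality,
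\[
\Phi(q,\Lambda)=\max_{\bx_0,\bw_0}\ \bv^T\big(\bx_0-\bJ^{1/2}q(\bJ)(\bJ^{1/2}\bx_0+\bw_0)\big),
\]
where the maximum is over the constraint set. The function being maximized is linear in $(\bx_0,\bw_0)$ and affine in $q$. A last application of the minimax theorem gives one feasible pair for which it is at least $D$ for all $q\in\mathcal P_t$. Thus $\|\bx_0-\bJ^{1/2}q(\bJ)\by_0\|\ge D$ for all such $q$. All the data are real, so complex coefficients cannot reduce this distance. \done

\head{Proof of Lemma 6}

\emph{Step 1: Distributing the system.} The interval $[(M-1)\mu+L,\ (M-1)L+\mu]$ has length $(M-2)(L-\mu)\ge1$ and lies in $(0,M)$. So it contains an integer $m$ with $1\le m\le M-1$. Let $\mathbf f_1,\dots,\mathbf f_m$ be distinct columns of the unitary Fourier matrix of order $M-1$. Put $\mathbf Z=\mathrm{diag}(e^{2\pi\mathrm ij/M})_{j=1}^{M-1}$ and $\mathbf f_{\ell j}=\mathbf Z^\ell\mathbf f_j$. For each $\ell$ these $m$ vectors are orthonormal. Summing roots of unity gives
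\begin{equation}\label{eq:frame}
\sum_{\ell=1}^M\mathbf f_{\ell j}=\mathbf 0,\qquad\frac1M\sum_{\ell=1}^M\mathbf f_{\ell j}\mathbf f_{\ell j}^H=\frac{\bI_{M-1}}{M-1}.
\end{equation}
On $\CC^{s_0}=\CC^n\oplus(\CC^{M-1}\otimes\CC^n)$, define a system by
\[
\bA_\ell'=\begin{bmatrix}
\bJ^{1/2}&\mathbf f_{\ell1}^H\otimes(\bI_n-\bJ)^{1/2}\\
\mathbf 0&\mathbf f_{\ell2}^H\otimes\bI_n\\
\vdots&\vdots\\
\mathbf 0&\mathbf f_{\ell m}^H\otimes\bI_n
\end{bmatrix},\qquad
\bx'=\begin{bmatrix}\bx_0\\ \mathbf 0\end{bmatrix},\qquad
\bw_\ell'=\begin{bmatrix}\bw_0\\ \mathbf 0\\ \vdots\\ \mathbf 0\end{bmatrix}.
\]
Each $\bA_\ell'$ has orthonormal rows, so $\bXi=\bI$ and $\|\bw'\|_\Xi=\|\bw_0\|$. By (\ref{eq:frame}), the matrix $\bX$ of this system is
\[
\bJ\oplus\Big(\bI_{M-1}\otimes\frac{m\bI_n-\bJ}{M-1}\Big).
\]
Its spectrum lies in $[\mu,L]$ by the choice of $m$.

The projections of this system are $\bv\mapsto\bP_\ell'\bv+\bb_\ell'$, where $\bP_\ell'=\bI-\bA_\ell'^H\bA_\ell'$ and $\bb_\ell'=\big(\bJ^{1/2}\by_0,\ \mathbf f_{\ell1}\otimes(\bI-\bJ)^{1/2}\by_0\big)$. Consider the increasing subspaces
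\[
\mathcal V_i=\bJ^{1/2}\mathcal Y_i\oplus\big(\CC^{M-1}\otimes(\bI-\bJ)^{1/2}\mathcal Y_i\big),\qquad\mathcal V_0=\{\mathbf 0\}.
\]
The first block row of $\bA_\ell'$ maps $\mathcal V_i$ into $\mathcal Y_{i+1}$, and its adjoint maps $\mathcal Y_{i+1}$ into $\mathcal V_{i+1}$. The other block rows contribute the terms $\mathbf 0\oplus(\mathbf f_{\ell j}\mathbf f_{\ell j}^H\otimes\bI_n)$ to $\bA_\ell'^H\bA_\ell'$, and these preserve $\mathcal V_i$. Together with Lemma 5, this gives
\begin{equation}\label{eq:chain}
\bb_\ell'\in\mathcal V_1,\qquad\bP_\ell'\mathcal V_i\subseteq\mathcal V_{i+1},\qquad\dist(\bx',\mathcal V_t)\ge D .
\end{equation}

\emph{Step 2: Rotating the system.} Write $s=s_0d$ and $\CC^s=\CC^{s_0}\otimes\CC^d$. Fix a unit vector $\be\in\CC^d$, and let $\bU$ be a Haar-distributed unitary matrix of order $s$. Set
\[
\bA_\ell=(\bA_\ell'\otimes\bI_d)\bU^H,\qquad\bx^*=\bU(\bx'\otimes\be),\qquad\bw_\ell=\bw_\ell'\otimes\be .
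\]
For every $\bU$ this system is admissible, has $\bXi=\bI$, and has the required norms. Its projections are
\begin{equation}\label{eq:oracle}
\Pi_\ell(\bv)=\bU\big[(\bP_\ell'\otimes\bI_d)\bU^H\bv+\bb_\ell'\otimes\be\big].
\end{equation}

Fix the random seed of the protocol. We sample $\bU$ gradually while the protocol runs. At each moment $\bU$ has been determined on a subspace $\mathcal S$, which is initially $\{\mathbf 0\}$. Conditionally on the past, its restriction to $\mathcal S^\perp$ is a uniformly random isometry onto $(\bU\mathcal S)^\perp$. By the invariance of Haar measure, this property is preserved by the following two operations on a vector $\bv$ that is determined by the past.
\begin{itemize}
\item \emph{Evaluating $\bU\bv$.} If the component of $\bv$ in $\mathcal S^\perp$ is nonzero, give its image a uniformly random direction in $(\bU\mathcal S)^\perp$. Then $\mathcal S$ becomes $\mathcal S+\CC\bv$.
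\item \emph{Evaluating $\bU^H\bv$.} Take a fresh standard complex Gaussian vector $\mathbf g\in\CC^s$. If the component of $\bv$ in $(\bU\mathcal S)^\perp$ is nonzero, give its preimage the direction of the projection of $\mathbf g$ onto $\mathcal S^\perp$. Then $\mathcal S$ becomes $\mathcal S+\CC\mathbf g$. Otherwise $\mathcal S$ is unchanged. In both cases $\bU^H\bv$ lies in the resulting $\mathcal S$.
\end{itemize}
In each round we first evaluate $\bU^H$ at all the queries, and then evaluate $\bU$ at all the brackets in (\ref{eq:oracle}). At the end we evaluate $\bU^H\hat\bx$.

At most $tQ+1$ vectors $\mathbf g$ are used, and we may draw $tQ+1$ of them in advance. Split each into $s_0$ blocks of length $d$, and let $\mathcal G\subseteq\CC^d$ be the span of all the blocks. The law of $\mathcal G$ is unitarily invariant, and $\dim\mathcal G\le s_0(tQ+1)$. Therefore
\begin{equation}\label{eq:G}
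\mathbb E\,\dist(\be,\mathcal G)^2\ge1-s_0(tQ+1)/d .
\end{equation}

Let $\mathcal W_i=\mathcal V_i\otimes\CC^d+\CC^{s_0}\otimes\mathcal G$. We claim that $\mathcal S\subseteq\mathcal W_i$ after round $i$. This is clear for $i=0$. Every $\mathbf g$ lies in $\mathcal W_0$, so the evaluations of $\bU^H$ in round $i+1$ keep $\mathcal S$ inside $\mathcal W_i$. By (\ref{eq:chain}), the brackets in (\ref{eq:oracle}) then lie in $\mathcal W_{i+1}$, which proves the claim. In the same way, the final evaluation gives $\bU^H\hat\bx\in\mathcal W_t$. Since $\mathcal W_t^\perp=\mathcal V_t^\perp\otimes\mathcal G^\perp$,
\[
\|\hat\bx-\bx^*\|\ge\dist(\bx'\otimes\be,\mathcal W_t)=\dist(\bx',\mathcal V_t)\dist(\be,\mathcal G).
\]
By (\ref{eq:chain}) and (\ref{eq:G}), the bound (\ref{eq:lb}) holds on average over $\bU$ and the seed. Hence it holds for some fixed $\bU$. \done

\head{Proof of Theorem 3} Let $s\to\infty$ in Lemma 6, and recall that $Q=o(s)$. Constraint (i) gives (a). Constraint (ii) gives the lower bound in (b), and Theorem 2(a) gives the upper bound.

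For (c), Theorem 2(b) gives $\mathcal E_t^2\le\rho^2+\epsilon_t(R^2-\rho^2)$ once $\epsilon_t<1$. For the reverse estimate, write $\epsilon=\nu/(\mu+\nu)$. The function in (\ref{eq:minimax}) equals
\begin{equation}\label{eq:obj}
\big(\rho^2+\epsilon(R^2-\rho^2)\big)\Big(1+\frac{1-\epsilon}\epsilon\cn^2\big(\min\{t\tau,K\}\big)\Big).
\end{equation}
Fix $c\in(0,1)$. If $\epsilon\ge c\epsilon_t$, then (\ref{eq:obj}) is at least $\rho^2+c\epsilon_t(R^2-\rho^2)$.

Now let $\epsilon<c\epsilon_t$, and put $v_0=\frac14\log(1/c)$. By (\ref{eq:K}) and (\ref{eq:kp}), $K\ge t\log(1/\alpha)+2v_0$. On the other hand,
\[
\tau=2\int_0^{\sqrt{\mu/L}/k}\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}} .
\]
Since $\mu<L$, this is a smooth function of $k$ near $k=1$, and its value at $k=1$ is $\log(1/\alpha)$. As $1-k\le k'^2\le\epsilon_t$, we get $t\tau=t\log(1/\alpha)+O(t\epsilon_t)$, uniformly in $\epsilon<c\epsilon_t$. So $v:=K-t\tau\ge v_0$ for all large $t$. The identity $\cn(K-v)=k'\sn v/\dn v$ and (\ref{eq:int}) give $\cn(t\tau)\ge k'\tanh v_0$. By (\ref{eq:kp}), the quantity (\ref{eq:obj}) is then at least
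\[
\rho^2\big(1+(1-\epsilon_t)(1-1/\kappa)\tanh^2v_0\big).
\]
Since $\rho>0$ and $\epsilon_t\to0$, this also exceeds $\rho^2+c\epsilon_t(R^2-\rho^2)$ for large $t$. As $c<1$ was arbitrary, (\ref{eq:asym}) follows. \done

\head{Proof of Remark 4} Take the data of Lemma 5, let $s_0=n$ and $M=s=nd$, and let $\mathbf F$ be the unitary Fourier matrix of order $s$. Set
\[
\bA=\mathbf F(\bJ^{1/2}\otimes\bI_d)\bU^H,\qquad\bx^*=\bU(\bx_0\otimes\be),\qquad\bw=\mathbf F(\bw_0\otimes\be).
\]
All rows of $\bA$ have the same norm, and $\bXi/M=c\bI$ with $c=1/(d\,\mathrm{tr}\,\bJ)$. So $\bX$ has its spectrum in $[c\mu,cL]$, and $\|\bw\|_\Xi^2=c\|\bw_0\|^2$. The averaged reply has the form (\ref{eq:oracle}) with $\bP'=\bI-c\bJ$ and $\bb'=c\bJ^{1/2}\by_0$. Condition (\ref{eq:chain}) holds with $\mathcal V_i=\bJ^{1/2}\mathcal Y_i$ and $\bx'=\bx_0$. Step 2 of the proof of Lemma 6 now gives (\ref{eq:lb}) with $s_0=n$. \done

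\end{document}
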